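# Stable Matchings with One-Sided Proximity: An $n^{-1/4}$ Law and the Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Place $n$ men and $n$ women independently and uniformly on the $d$-dimensional unit torus, with $d$ fixed. Each man prefers nearer women, and each woman orders the men by her own independent uniform lottery. This models markets such as school choice and renting, in which only one side cares about location. We ask two questions about a randomly chosen pair of the man-optimal stable matching: (a) What is the law of the distance $X$ between the partners? (b) How do the partners rank each other?

For $d=1,2,3$, we show that $X$ has order $n^{-1/4}$, far above the spacing between neighbors. We find the limit law of $n^{1/4}X$ in terms of the bi-Laplacian Gaussian field. The man's expected rank of his partner is asymptotic to a constant times $n^{1-d/4}$, and the woman's rank of hers has order $n^{d/4}$ in probability. In the plane, both ranks have order $\sqrt n$. For $d\ge4$, with high probability every man gets one of his $(\log n)^{O(1)}$ first choices. Finally, every mechanism that matches everyone, and is strategy-proof for the men for each outcome of its lotteries, has $\mathbb E X^2=\Omega(n^{-1/2})$. In dimensions two and three, no such mechanism improves the men's expected rank by more than a constant factor.

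## 1 Introduction

Gale and Shapley (1962) proved that every marriage market has a stable matching, and that deferred acceptance with the men proposing finds the one that is best for all men. Its quality is well understood when the preference lists are independent and uniformly random. On average, the men get about their $(\log n)$-th choice and the women about their $(n/\log n)$-th choice (Wilson 1972; Pittel 1989). Later work treats unbalanced markets (Ashlagi, Kanoria and Leshno 2017), the design of school lotteries (Ashlagi and Nikzad 2020), and logit preferences under a contiguity condition (Ashlagi, Braverman and Zhao 2023). None of these results covers lists ordered by distance.

Karkeh Abadi and Prabhakar (2017) proposed proximity as a model of real preferences, and asked for the distribution and mean of the distance $X$ between stable partners. In their model, as in that of Holroyd, Pemantle, Peres and Schramm (2009), both sides rank by the same distance. When the two sides answer different questionnaires, they suggest merging the answers into one profile. Apart from ties, the stable matching is then found by repeatedly matching the closest pair.

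Often, however, the two sides do not share a criterion. A family wants a nearby school, while the school orders its applicants by lottery. A tenant wants a flat near work, while the landlord cares about something unrelated. The closest-pair description now fails, and one rejection can start a chain that crosses the whole market. We determine the resulting distances and ranks for the man-optimal matching of a balanced market on the torus.

**Our results.** The table gives the typical orders when men rank by distance and women rank by independent lotteries.

| Dimension | Distance $X$ | Man's rank of partner | Woman's rank of partner |
|---|---|---|---|
| $1$ | $n^{-1/4}$ | $n^{3/4}$ | $n^{1/4}$ |
| $2$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| $3$ | $n^{-1/4}$ | $n^{1/4}$ | $n^{3/4}$ |
| $\ge4$ | $n^{-1/d+o(1)}$ | $n^{o(1)}$ | $n^{1-o(1)}$ |

**Stable matchings.** The classical picture holds, up to logarithms, exactly when $d\ge4$. In the plane, proposing brings no advantage in order of magnitude. On the circle, the proposers do much worse than the other side, even in the stable matching that is best for them. For $d\le3$ we also obtain the exact limit law of $X$, together with its moments.

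**Other mechanisms.** The loss is not forced by the geometry alone. In the plane, the matching of least total squared distance has $\mathbb EX^2=O(\log n/n)$ (Ajtai, Komlós and Tusnády 1984; Ambrosio, Stra and Trevisan 2019). We show that the loss is forced by incentives: every strategy-proof mechanism that matches everyone has $\mathbb EX^2=\Omega(n^{-1/2})$.

**Related ideas.** The closest result we know concerns a different model. Levine, Murugan, Peres and Ugurcan (2016) showed that the odometer of the critical divisible sandpile with Gaussian masses is a discrete bi-Laplacian field minus its minimum. Its behavior also changes in dimension four. The odometer satisfies a linear Poisson equation exactly, whereas our main task is to derive such an equation for deferred acceptance. Poisson equations also govern optimal matching (Caracciolo, Lucibello, Parisi and Sicuro 2014; Ambrosio, Stra and Trevisan 2019). If all women share one ranking, our model becomes greedy online matching, which Yang and Yu (2026) analyze.

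We use the cutoff language of Azevedo and Leshno (2016); see Arnosti (2022) for a continuum approximation with small capacities. We also use the menu theorem of Gonczarowski, Heffetz and Thomas (2022), and the principle that a truthful allocation is a gradient (Rochet 1987). The appendix borrows the coupling of Mineka (1973), and an argument for order-preserving conservative maps in the spirit of Crandall and Tartar (1980).

Section 2 collects known facts. Section 3 gives the model and the theorems. Section 4 presents the tools and outlines the argument, and Section 5 concludes. The proofs are in the appendix.

## 2 Background and Previous Work

Consider finitely many men and women with strict, complete preference lists, each preferring any partner to being single. A man and a woman *block* a matching if each prefers the other to their present situation. A matching with no blocking pair is *stable*. The *rank* of a partner is that partner's position in one's list, the first choice having rank $1$.

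**Theorem 2.1** (Gale and Shapley 1962; McVitie and Wilson 1970). *There is a man-optimal stable matching, which every man weakly prefers to every other stable matching. There is likewise a woman-optimal one. The same people are single in all stable matchings.*

**Theorem 2.2** (Dubins and Freedman 1981; Roth 1982). *No man can improve his partner in the man-optimal stable matching by misreporting his list.*

**Theorem 2.3** (Gonczarowski, Heffetz and Thomas 2022, Theorem 3.2). *Fix a man $m$, and let $\mu$ be the woman-optimal stable matching of the market without him. In the man-optimal stable matching of the full market, $m$ gets his favorite among the women who are single in $\mu$ or prefer him to their partner in $\mu$.*

We say that $Y_n$ *has order $g_n$ in probability* if both $Y_n/g_n$ and $g_n/Y_n$ are tight. A quantity is *negligible* if it is $o(n^{-k})$ for every $k$. Logarithms are natural.

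## 3 Stable Matching on the Torus

Fix $d\ge1$ and let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with its flat distance $|x-y|$. Let $B(x,\tau)$ be the open ball of radius $\tau$ about $x$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$.

### 3.1 The Proximity–Lottery Matching Problem (PLMP)

**Probabilistic assumptions.** The positions $x_1,\dots,x_n$ of the men and $y_1,\dots,y_n$ of the women are uniform on $\mathbb T$. Woman $w$ gives man $m$ a score $U_{mw}$, uniform on $[0,1]$. All these variables are independent. Men prefer nearer women, and women prefer lower scores.

**The PLMP.** Choose a pair uniformly from the man-optimal stable matching. Let $X$ be the distance between its members, $R_M$ the man's rank of the woman, and $R_W$ the woman's rank of the man. The problem is to find the laws of these variables.

For $d\le3$, let $\Phi$ be the *bi-Laplacian field* on $\mathbb T$. This is the continuous centered Gaussian field with

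$$\mathbb E\,\Phi(x)\Phi(y)=\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{\cos\big(2\pi k\cdot(x-y)\big)}{(2\pi|k|)^4}.$$

Let $\eta$ be an independent exponential variable of mean one, and put

$$\Lambda=\Phi(0)-\min_{\mathbb T}\Phi,\qquad A_d=\frac{2\sqrt2\,d}{(d+1)\,\Gamma(1+2/d)}.$$

### 3.2 Our results

**Theorem 3.1.** *Consider the PLMP with $d\in\{1,2,3\}$. As $n\to\infty$:*

*(i) $n^{1/4}X\to(A_d\Lambda)^{1/2}\eta^{1/d}$, in distribution and with all moments;*

*(ii) $n^{d/4-1}R_M\to v_d(A_d\Lambda)^{d/2}\eta$, in distribution and with all moments; and*

*(iii) $R_W$ has order $n^{d/4}$ in probability.*

*The limits in (i) and (ii) are almost surely positive.*

In the plane, for example, part (ii) gives

$$\mathbb E R_M\sim\frac{4\sqrt2\,\pi}{3}\;\mathbb E\big[\max\Phi\big]\,\sqrt n .$$

**Theorem 3.2.** *Consider the PLMP with $d\ge4$. There is a constant $C=C(d)$ such that, except with negligible probability, every man is matched to one of his $(\log n)^C$ first choices. Moreover, $R_W\ge n/(\log n)^C$ with high probability.*

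For the last result, a *mechanism* is a measurable rule that turns the men's reported positions into a perfect matching. It may use the women's positions and additional randomness, jointly independent of the men's positions. It is *strategy-proof* if, for all values of these data and of the other reports, no man can get a nearer partner by misreporting. We define $X$ and $R_M$ as before, for a uniformly chosen pair.

**Theorem 3.3.** *Let the men's positions be independent and uniform on $\mathbb T$. There is a constant $\varepsilon_d>0$ such that, for all large $n$, every strategy-proof mechanism satisfies:*

*(i) $\mathbb EX^2\ge\varepsilon_d\,n^{-1/2}$, wherever the women are; and*

*(ii) $\mathbb ER_M\ge\varepsilon_d\,n^{1-d/4}$, if $d\in\{2,3\}$ and the women's positions are independent and uniform.*

**Remark.** By Theorems 2.1 and 2.2, these bounds hold for every stable matching whenever the women's positions and lists are jointly independent of the men's positions. The lists may be correlated in any way. For instance, they may come from a second questionnaire about independent attributes of the men.

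## 4 Menus and Cutoffs

### 4.1 Demand

Fix distinct positions for the women, and identify each woman with her position. Consider one man with independent uniform scores $(U_w)$. A vector of *cutoffs* $c\in[0,1]^n$ offers him the *menu*

$$S(c)=\{w:U_w\le c_w\}.$$

The same scores are used for all $c$. Let $W_c(x)$ be the woman of $S(c)$ nearest to $x$, and let $z_c(x)\in\mathbb R^d$ be the shortest vector from $x$ to her. These are unique for almost every $x$. If the menu is empty, nobody is chosen and we set $z_c=0$. The *demand* for $w$ is

$$D_w(c)=\int\mathbb P\big(W_c(x)=w\big)\,dx=c_w\,\psi_c(y_w),\qquad \psi_c(y)=\int\mathbb P\big(S(c)\cap B(x,|x-y|)=\emptyset\big)\,dx. \tag{1}$$

**Lemma 4.1.** *Let $c,c'\in[0,1]^n$ and $A=\{w:c'_w>c_w\}$.*

*(i) If $W_c(x)\in A$, then $W_{c'}(x)\in A$.*

*(ii) If $D(c')\le D(c)$ coordinatewise, then $c'\le c$. In particular, $D$ is injective.*

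Now remove man $1$ from the PLMP and take the woman-optimal stable matching. Let $c^*_w$ be the score that $w$ gives her partner, with $c^*_w=1$ for the one single woman. By Theorem 2.3, man $1$ is matched in the full market to $W_{c^*}(x_1)$, computed with his own scores. His position and scores are independent of $(y,c^*)$. By symmetry, his pair has the law of a uniformly chosen pair.

**Lemma 4.2.** *The vector $t=D(c^*)$ is uniform on the simplex $\{t\ge0:\sum_wt_w=1\}$, and is independent of the women's positions.*

We call $(y,t)$ the *configuration*. It determines $c^*$ by Lemma 4.1. We write

$$\rho=\sum_wt_w\,\delta_{y_w},\qquad \xi=\rho-\mathrm{Leb}.$$

### 4.2 The displacement is a gradient

**Lemma 4.3.** *Let $S\subset\mathbb T$ be finite and nonempty, and let $z(x)$ be the shortest vector from $x$ to $S$. For every $\varphi\in C^2(\mathbb T)$,*

$$\int\big[\varphi(x+z(x))-\varphi(x)\big]dx=\int H_\varphi(x,z(x))\,dx, \tag{2}$$

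*where*

$$H_\varphi(x,z)=\tfrac12|z|^2\Delta\varphi(x)+\int_0^1(1-\tau)\,z^{\top}\nabla^2\varphi(x+\tau z)\,z\,d\tau .$$

The three lemmas are proved in Appendix A.1. The point of (2) is that $H_\varphi$ has no term linear in $z$. Men who choose from a menu and travel a distance $X$ can correct a macroscopic imbalance only of size $X^2$. The imbalance of a random market has size $n^{-1/2}$, which explains the exponent $1/4$.

### 4.3 Matching distance, $X$

Put

$$p_b(z)=b\,e^{-v_db|z|^d},\qquad \gamma=\Gamma(1+2/d)\,v_d^{-2/d},\qquad\alpha=\frac{2d}{d+1}.$$

The function $p_b$ is the density of the nearest point of a Poisson process of intensity $b$, and

$$\int zz^\top p_b(z)\,dz=\frac{\gamma\, b^{-2/d}}{d}\,I. \tag{3}$$

Here is an outline of the argument. Suppose that the menu $S(c^*)$ looks locally like a Poisson process, and let $u(x)=\mathbb E|z_{c^*}(x)|^2$. Then (2) and (3) suggest $\Delta u=\alpha\xi$. The single woman is on every menu, so $\min u=0$. Thus $u$ should be $\alpha\Delta^{-1}\xi$ minus its minimum. Appendix A.4 proves an upper bound of this form in every dimension, by constructing cutoffs below $c^*$. Appendix A.5 proves the matching lower bound for $d\le3$.

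## 5 Conclusion

In a balanced market with distance preferences on one side and independent lotteries on the other, large-scale fluctuations of the population determine the quality of the man-optimal matching below dimension four. We found the resulting law of $X$. We also showed that, in dimensions two and three, the order of the men's expected rank is the best that any strategy-proof mechanism can achieve.

We have not determined the correct power of $\log n$ for $d\ge4$. Other natural questions are the limit law with about $\sqrt n$ extra women, and the case in which each side ranks by its own metric.

## A Appendix

Throughout, $n$ is large and $\ell=\log n$. Unless stated otherwise, $C$ denotes constants depending only on $d$. Functions and measures on $\mathbb T$ are lifted periodically to $\mathbb R^d$ when convenient.

### A.1 Proofs omitted from Section 4

**Proof of Lemma 4.1.** If $W_c(x)\in A$, she remains on the menu under $c'$. Any nearer woman of $S(c')$ is not in $S(c)$, and so lies in $A$. This proves (i).

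For (ii), suppose that $A$ contains a woman $w$. With positive probability, $U_w\in(c_w,c'_w)$ and $U_{w'}>c_{w'}$ for every other $w'\in A$. On this event, every $x$ in the Voronoi cell of $w$ has $W_{c'}(x)=w$ and $W_c(x)\notin A$. Together with (i), this gives $\sum_{w\in A}D_w(c')>\sum_{w\in A}D_w(c)$, a contradiction. ∎

**Proof of Lemma 4.2.** Fix the women's positions, a woman $o$, and a matching $\mu$ of men $2,\dots,n$ to the other women. Put $c_o=1$ and $c_w=U_{\mu(w)w}$ for $w\ne o$. Almost surely, $\mu$ is stable exactly when each man's partner is the nearest woman on his own menu under $c$. In that case, for $w\ne o$, let $\pi(w)$ be the second nearest woman on the menu of $\mu(w)$. She exists because $o$ is on every menu.

A stable $\mu$ is woman-optimal exactly when $\pi$ has no cycle. This is the rotation criterion (Gusfield and Irving 1989), and we recall its proof.

- Given a cycle, move $\mu(w)$ to $\pi(w)$ for each $w$ on it. The cutoffs on the cycle fall, and every man again has the nearest woman on his menu. So $\mu$ was not woman-optimal.
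- Conversely, suppose that the woman-optimal matching $\mu'$ differs from $\mu$. Let $A$ be the set of women who do strictly better in $\mu'$. By Theorem 2.1, $o\notin A$, and the women outside $A$ keep their situation. For $w\in A$, the menu of $\mu(w)$ shrinks and loses $w$. If $\pi(w)\notin A$, she stays on that menu and becomes his partner, which is impossible. So $\pi$ maps $A$ into itself and has a cycle.

Let $q_{ww'}(c)$ be the probability, for uniform $x$, that $w$ and $w'$ are the nearest and second nearest women in $S(c)\cup\{w\}$. Given $c$, the conditions on different men are independent. There are $(n-1)!$ choices of $\mu$. Hence, on the face $\{c_o=1\}$ of the cube, $c^*$ has density

$$(n-1)!\sum_{\pi\text{ acyclic}}\ \prod_{w\ne o}q_{w\pi(w)}(c).$$

The demand is affine in each $c_w$, and its derivative is the effect of adding $w$ to the menu. So, on this face and for $w\neq o$,

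$$\frac{\partial D_{w'}}{\partial c_w}=-q_{ww'}\quad(w'\ne w),\qquad\frac{\partial D_w}{\partial c_w}=\sum_{w'\ne w}q_{ww'}.$$

The acyclic maps $\pi$ are the spanning trees directed toward $o$. By the matrix-tree theorem, the sum over $\pi$ is the Jacobian determinant of $(c_w)_{w\ne o}\mapsto(D_w)_{w\ne o}$.

Change variables on each face and use the injectivity of $D$. It follows that $t$ has density at most $(n-1)!$ with respect to Lebesgue measure in $n-1$ coordinates of the simplex. This measure does not depend on the omitted coordinate, and its total mass is $1/(n-1)!$. The density therefore equals $(n-1)!$ almost everywhere, whatever the positions. ∎

**Proof of Lemma 4.3.** The function $|z(x)|^2$ is Lipschitz, with gradient $-2z(x)$ almost everywhere. Integration by parts gives $\int\nabla\varphi\cdot z=\frac12\int|z|^2\Delta\varphi$. Now apply Taylor's formula. ∎

### A.2 Proof of Theorem 3.3

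We first record how distances and scores convert to ranks. By Chernoff's bound and a union bound, except with negligible probability the following hold for all $m$, $w$ and all radii or scores $\tau$:

$$\begin{aligned}\#\{w':y_{w'}\in B(x_m,\tau)\}&=N+O(\ell\sqrt N+\ell^2),&&N=n\,|B(x_m,\tau)|,\\ \#\{m':U_{m'w}\le\tau\}&=N+O(\ell\sqrt N+\ell^2),&&N=n\tau.\end{aligned} \tag{4}$$

**Part (i).** Condition on the women's positions and on the mechanism's randomness. Let $z_m$ be the shortest vector from man $m$ to his partner. Put

$$\varphi(x)=\cos(2\pi x^{(1)}),\qquad Z=\sum_m\varphi(x_m),\qquad e_m=\varphi(x_m+z_m)-\varphi(x_m).$$

The matching is perfect, so $Z+\sum_me_m$ equals the constant $\sum_w\varphi(y_w)$. Let $g=\sin(Z/\sqrt n)$, which has mean zero by symmetry. The central limit theorem and uniform integrability give

$$-\sum_m\mathbb E[g\,e_m]=\mathbb E[gZ]=\big(\tfrac12e^{-1/4}+o(1)\big)\sqrt n .$$

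Fix the other men's positions. By strategy-proofness, man $m$ gets a nearest woman among those he can obtain by some report. This set does not depend on $x_m$, so Lemma 4.3 gives

$$\big|\mathbb E[e_m\mid x_{m'},\,m'\ne m]\big|\le4\pi^2\,\mathbb E\big[|z_m|^2\mid x_{m'},\,m'\ne m\big].$$

Removing the term $\varphi(x_m)$ from $Z$ changes $g$ by at most $n^{-1/2}$, and $|e_m|\le2\pi|z_m|$. Hence

$$|\mathbb E[g\,e_m]|\le4\pi^2\,\mathbb E|z_m|^2+2\pi n^{-1/2}\,\mathbb E|z_m|.$$

Summing over $m$, we find for large $n$ that

$$\tfrac13\le4\pi^2\sqrt n\;\mathbb EX^2+2\pi\,(\mathbb EX^2)^{1/2}.$$

This proves (i).

**Part (ii).** By (4), $\mathbb ER_M\ge n\,\mathbb EX^d/C-C\ell^2$. For $d\ge2$ we have $\mathbb EX^d\ge(\mathbb EX^2)^{d/2}$, so (ii) follows from (i). ∎

### A.3 Good configurations

Write $\tilde O(g)$ for a quantity bounded in absolute value by $C\ell^Cg$. Put $\delta=\ell^{-Q}$. The constants hidden in $\tilde O$ will not depend on $Q$, and only finitely many occur. We fix $Q=Q(d)$ so large that every term $\tilde O(\delta^{1/2})$ below tends to zero. Define

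$$r=\begin{cases}n^{-1/4}/\ell,&d\le3,\\ n^{-1/d}\,\delta^{-10},&d\ge4,\end{cases}\qquad L=\ell^4r .$$

In both cases, $L\to0$ and $nr^{\max(d,2)}\ge\delta^{-10d}$.

Let $\theta$ be a fixed smooth even probability density, rescaled to have support in $B(0,r)$. Let $G$ be the mean-zero solution of $\Delta G=\theta-1$. The standard estimates for the Green function of the torus give

$$|\nabla^jG(x)|\le C(r+|x|)^{2-d-j},\qquad j=1,2,3. \tag{5}$$

This also holds for $j=0$ if $d\ge3$. For $d\le3$ we have $\|G\|_2\le C$ and $\|G\|_\infty\le C/r$. Put $F=G*\rho$, so that $\Delta F=\theta*\xi$.

Partition $\mathbb T$ into congruent cubes, called *cells*, of side between $\delta^2r/2$ and $\delta^2r$. Call the configuration *good* if:

- **(G1)** $|\xi(J)|\le\delta^2|J|$ for every cell $J$, and $\max_wt_w\le\ell^2/n$;
- **(G2)** $\|F\|_\infty\le C\ell^3r^2$ and $\|\nabla F\|_\infty\le\delta^2r$.

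**Lemma A.1.** *(i) The configuration is good except with negligible probability.*

*(ii) If $d\le3$, then $\sqrt nF\to\sqrt2\,\Phi$ in distribution in $C(\mathbb T)$, and each moment of $\sqrt n\|F\|_\infty$ stays bounded.*

*Proof.* By Lemma 4.2, we may write $t_w=\eta_w/\sum_{w'}\eta_{w'}$, with independent standard exponentials $\eta_w$ that are independent of the positions. For a bounded function $g$ of mean zero, Bernstein's inequality gives

$$\Big|\int g\,d\xi\Big|\le\frac{\ell\,\|g\|_2}{\sqrt n}+\frac{\ell^2\|g\|_\infty}{n}$$

except with probability $Ce^{-\ell^2/C}$. Centered indicators of cells give the first part of (G1), and the exponential tail gives the second. For (G2), apply the inequality to translates of $G$ and $\nabla G$ over a net of polynomial size. Here we use $\|\nabla G\|_2^2\le C\ell r^{2-\max(d,2)}$ and, for $d\ge4$, $\|G\|_2^2\le C\ell r^{4-d}$.

For (ii), it suffices to treat $n^{-1/2}\sum_w\eta_wG(\cdot-y_w)$, because $n/\sum_w\eta_w\to1$ with all moments. The function $G$ converges in $L^2$ to the Green function, and $\mathbb E\eta_w^2=2$. The central limit theorem therefore gives the finite-dimensional convergence.

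Let $g=G(x-\cdot)-G(x'-\cdot)$. Its Fourier series gives $\|g\|_2\le C|x-x'|^{1/4}$. Interpolating between $\|G\|_\infty\le C/r$ and $\|\nabla G\|_\infty\le C/r^2$ gives

$$\|g\|_\infty\le Cr^{-5/4}|x-x'|^{1/4}\le\sqrt n\,|x-x'|^{1/4}.$$

By Rosenthal's inequality, the $p$-th moments of the increments are at most $C_p|x-x'|^{p/4}$. Since $\int F=0$, Kolmogorov's criterion yields both tightness and the moment bounds. ∎

Fix a good configuration. Let $B$ be a ball of radius at most $3L$, and suppose that $|g|+r|\nabla g|\le M$ on $B$. Then

$$\int_Bg\,d\xi=\tilde O(\delta^2Mr^d). \tag{6}$$

Indeed, $g$ varies by $O(\delta^2M)$ on each cell inside $B$, and the cells meeting $\partial B$ have total volume $\tilde O(\delta^2r^d)$.

Call a function $b$ on $\mathbb T$ *admissible* if $(\ell^2r)^{-d}\le b\le\ell r^{-d}$.

**Lemma A.2.** *Let $b$ be admissible and $c_w=t_wb(y_w)$. Uniformly in $x$, the probability that $S(c)$ misses $B(x,L)$ is negligible. For $B=B(x,\tau)$ with $\tau\le L$,*

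$$\mathbb P\big(S(c)\cap B=\emptyset\big)=\exp\Big(-\int_Bb\,d\rho+\tilde O(\delta^2)\Big). \tag{7}$$

*Suppose also that $\log b$ varies by at most $\varepsilon$ on $B(x,L)$, where $\delta^2\le\varepsilon\le\delta$. Then, for $\tau\le L$ and $|y_w-x|<L$,*

$$\begin{aligned}\mathbb P\big(S(c)\cap B=\emptyset\big)&=e^{-v_db(x)\tau^d}\big(1+\tilde O(\varepsilon)\big),\\ \mathbb P\big(W_c(x)=w\big)&=t_w\,p_{b(x)}(y_w-x)\big(1+\tilde O(\varepsilon)\big).\end{aligned} \tag{8}$$

*If in addition $|g|+r|\nabla g|\le M$ on $\{|z|<L\}$, then*

$$\mathbb E\big[g(z_c(x));\,|z_c(x)|<L\big]=\int_{|z|<L}g\,p_{b(x)}\,dz+\tilde O(\varepsilon M). \tag{9}$$

*Proof.* The probability of missing $B$ is $\prod_{y_w\in B}(1-c_w)$. We have $c_w\le\delta^2$ and $\int_Bb\,d\rho=\tilde O(1)$, which gives (7). For $\tau=L$, the integral is at least $v_d\ell^{2d}/2$, which gives the first claim. The first line of (8) follows from (6) and (7). Multiplying it by $c_w$ gives the second. Summing over $w$ and applying (6) to $g\,p_{b(x)}$ gives (9). ∎

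### A.4 A lower bound on the cutoffs, and the proof of Theorem 3.2

Define

$$u_0=r^2+\alpha\,(F-\min F),\qquad b_0=(\gamma/u_0)^{d/2}.$$

By (G2), we have $r^2\le u_0\le C\ell^3r^2$ and $|\nabla\log b_0|\le C\delta^2/r$. In particular, $b_0e^f$ is admissible whenever $|f|\le\delta$.

**Proposition A.3.** *In every good configuration, $c^*_w\ge e^{-\delta}\,t_w\,b_0(y_w)$ for all $w$.*

*Proof.* For $f\in[-\delta,\delta]^n$, put $c_w=t_wb_0(y_w)e^{f_w}$. Let $[a]$ denote the point of $[-\delta,\delta]$ nearest to $a$. By Brouwer's theorem, we can choose $f$ so that $f_w=f(y_w)$ for all $w$, where

$$f(y)=\big[-\log\big(b_0(y)\psi_c(y)\big)\big],\qquad y\in\mathbb T .$$

By (1), $D_w(c)/t_w=e^{f_w}b_0(y_w)\psi_c(y_w)$. Therefore

$$D_w(c)>t_w\ \Rightarrow\ f_w=-\delta,\qquad\quad D_w(c)<t_w\ \Rightarrow\ f_w=\delta. \tag{10}$$

We shall show that the first case never occurs. Then $D(c)\le t=D(c^*)$, and Lemma 4.1(ii) finishes the proof.

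*Step 1: $f$ is nearly a truncated average of itself.* Fix $y$ and write $b=b_0(y)$. On $B(y,2L)$ we have $b_0e^f=b\,(1+f+\tilde O(\delta^2))$. Let $|x-y|<L$ and $B=B(x,|x-y|)$. By (6) and (7),

$$\mathbb P\big(S(c)\cap B=\emptyset\big)=e^{-v_db|x-y|^d}\Big(1-b\int_Bf\,d\rho+\tilde O(\delta^2)\Big).$$

Multiply by $b$ and integrate over $x$. The points with $|x-y|\ge L$ contribute negligibly, so

$$b\,\psi_c(y)=1-\int K_b(y'-y)f(y')\,\rho(dy')+\tilde O(\delta^2),\qquad K_b(z)=b\int_{|x-z|<|x|}p_b(x)\,dx .$$

For $z\ne0$, the last integral is over a half-space at distance $|z|/2$ from the origin. Set $K_b(0)=b/2$, which changes the formula for $b\psi_c$ by at most $\delta^2$. Then $K_b$ is positive and Lipschitz, and $K_b(z)\le be^{-v_db(|z|/2)^d}$. By Fubini's theorem it is a probability density. It satisfies $K_b(z)=bK_1(b^{1/d}z)$ and $\|K_b-K_{b'}\|_1\le C|\log(b/b')|$.

The formula for $b\psi_c$ shows that $f$ varies by $\tilde O(\delta^2)$ on each cell. So we may replace $\rho$ by Lebesgue measure, cell by cell, as in (6). This gives

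$$f(y)=\Big[\int K_{b_0(y)}(z)\,f(y+z)\,dz\Big]+\tilde O(\delta^2). \tag{11}$$

*Step 2: $f$ is locally flat.* Fix a vector $e$ with $0<|e|\le r$. Put $N=\lceil\delta^{-1/2}\rceil$ and

$$\omega(k)=\sup_y|f(y+ke)-f(y)|,\qquad 0\le k\le N.$$

Fix $y$ and $0<k<N$, and let $K=K_{b_0(y)}$. In (11) at the point $y+ke$ we may use the kernel $K$, at a cost of $O(N\delta^3)=O(\delta^2)$.

Since $b_0\le Cr^{-d}$, the function $\frac12\min\{K(z),K(z+e)\}$ has integral at least some constant $q=q(d)>0$. Scale it down to a function $h$ of integral exactly $q$. Let $(Z,Z')$ equal $(z,z+e)$ with density $h(z)$, equal $(z+e,z)$ with density $h(z)$, and equal $(z,z)$ with density $K(z)-h(z)-h(z-e)\ge0$. Both marginals have density $K$. The difference $Z'-Z$ is $e$ or $-e$ with probability $q$ each, and is otherwise zero.

The map $a\mapsto[a]$ is $1$-Lipschitz. Applying this coupling to (11) at $y$ and $y+ke$, and taking the supremum over $y$, we get

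$$\omega(k)\le(1-2q)\,\omega(k)+q\,\omega(k-1)+q\,\omega(k+1)+\tilde O(\delta^2).$$

Thus $\omega(k)-\varepsilon k(N-k)$ is convex in $k$, for some $\varepsilon=\tilde O(\delta^2)$. Since $\omega(0)=0$ and $\omega(N)\le2\delta$, it follows that $\omega(1)\le2\delta/N+\varepsilon N=\tilde O(\delta^{3/2})$. Consequently,

$$f\text{ varies by }\tilde O(\delta^{3/2})\text{ on every ball of radius }L. \tag{12}$$

*Step 3: the Poisson equation.* Now let $b$ denote the function $b_0e^f$, and put $u=\gamma b^{-2/d}=u_0e^{-2f/d}$. Fix $y$, apply (2) to $S(c)$ with $\varphi=G(\cdot-y)$, and take expectations. Since $G$ is even and has mean zero, the left side becomes $\sum_wD_w(c)G(y-y_w)$.

On the right side, displacements of length at least $L$ contribute negligibly. For $|z|<L$, (5) gives

$$|H_\varphi(x,z)|+r\,|\nabla_zH_\varphi(x,z)|=\tilde O(r^2)\,(r+|x-y|)^{-d},$$

and the same bound holds for $|z|^2|\nabla^2\varphi(x+\tau z)|$ with $0\le\tau\le1$. The factor $(r+|x-y|)^{-d}$ has integral $O(\ell)$. By (9) and (12), the right side is therefore

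$$\iint_{|z|<L}H_\varphi(x,z)\,p_{b(x)}(z)\,dz\,dx+\tilde O(\delta^{3/2}r^2).$$

By (3), the first term of $H_\varphi$ contributes $\frac12\int u\,\Delta\varphi$, up to a negligible error. In the second term, substitute $x'=x+\tau z$. By (12), $p_{b(x)}(z)=p_{b(x')}(z)(1+\tilde O(\delta^{3/2}))$. So, by (3), this term contributes $\frac1{2d}\int u\,\Delta\varphi+\tilde O(\delta^{3/2}r^2)$. Finally,

$$\int u\,\Delta\varphi=\theta*u(y)-\int u=u(y)-\int u+\tilde O(\delta^{3/2}r^2).$$

Note that $\frac12+\frac1{2d}=1/\alpha$, and that $\alpha F$ differs from $u_0$ by a constant. We obtain, uniformly in $y$,

$$\alpha\sum_w\big(D_w(c)-t_w\big)\,G(y-y_w)=u(y)-u_0(y)+\text{const}+\tilde O(\delta^{3/2}r^2). \tag{13}$$

*Step 4: the maximum principle.* Suppose that $D_{w_1}(c)>t_{w_1}$ for some $w_1$. Let $\nu$ be the signed measure with mass $D_w(c)-t_w$ at each $y_w$, plus the negligible mass $\mathbb P(S(c)=\emptyset)$ at $y_{w_1}$. Its total mass is zero, so both $\nu^+$ and $\nu^-$ are nonzero. The function $V=\alpha\,G*\nu$ equals the right side of (13), and $\Delta V=\alpha\,\theta*\nu$.

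Thus $V$ is subharmonic outside the closed $r$-neighborhood of the support of $\nu^-$. Its maximum over $\mathbb T$ is therefore attained in that neighborhood. There $f\ge\delta/2$, by (10) and (12), and so $u-u_0\le-\delta r^2/C$. In the same way, the minimum of $V$ is attained within distance $r$ of the support of $\nu^+$, where $u-u_0\ge\delta r^2/C$. Hence

$$\max V-\min V\le-2\delta r^2/C+\tilde O(\delta^{3/2}r^2)<0,$$

a contradiction. ∎

Write $\beta_w=c^*_w/t_w$, and let $W$ be the partner of man $1$. Given the configuration, $W=w$ with probability $t_w$. Given $W$ as well, $U_{1W}$ is uniform on $[0,t_W\beta_W]$. Moreover, $\mathbb P(nt_W<\varepsilon)\le\varepsilon$ and $\mathbb E[nt_W]=n\,\mathbb E\sum_wt_w^2\le2$. It follows that

$$nU_{1W}/\beta_W\ \text{ has order }1\text{ in probability.} \tag{14}$$

**Proof of Theorem 3.2.** By Lemmas A.1 and A.2 and Proposition A.3, man $1$ is matched within distance $L$ except with negligible probability. A union bound extends this to all men. Since $nL^d$ is a fixed power of $\ell$, (4) gives the first claim. Proposition A.3 also gives $\beta_W\ge(\ell^2r)^{-d}$, which is $n$ divided by a fixed power of $\ell$. The second claim now follows from (14) and (4). ∎

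### A.5 Proof of Theorem 3.1

Let $d\le3$ and $s=n^{-1/4}=\ell r$. A *level* is a number $\kappa$ for which $\kappa s^d$ is a positive constant independent of $n$. The constant function $\kappa$ is admissible. We write $W_\kappa,z_\kappa$ for the choice and displacement under the cutoffs $\kappa t$, and $W_*,z_*$ for those under $c^*$.

The next two lemmas show that the true menu is locally isotropic in most places.

**Lemma A.4.** *Fix levels $\kappa<\kappa'$ and a constant $\lambda>0$. Uniformly over good configurations:*

*(i) $\int\mathbb P\big(\beta_{W_*(x)}>\kappa,\ \beta_{W_\kappa(x)}\le\kappa\big)\,dx=o(1)$; and*

*(ii) $\sum t_wt_{w'}=o(s^d)$, where the sum is over pairs with $|y_w-y_{w'}|\le\lambda s$, $\beta_w\le\kappa$ and $\beta_{w'}>\kappa'$.*

*Proof.* Let $A=\{w:\beta_w>\kappa\}$. By Lemma 4.1(i), the event $W_\kappa(x)\in A$ is contained in the event $W_*(x)\in A$. For uniform $x$, the larger event has probability exactly $\rho(A)$. Integrating (8) over $x$ gives $D_w(\kappa t)\ge(1-o(1))t_w$, uniformly in $w$. So the smaller event has probability at least $\rho(A)-o(1)$. This proves (i).

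For (ii), take a pair $(w,w')$ from the sum. Take a point $x\in B(y_w,s)$ that is nearer to $w$ than to $w'$. Such points fill at least half of that ball. Consider the event that

$$\kappa t_w<U_w\le\kappa't_w\qquad\text{and}\qquad S(\kappa't)\cap B\big(x,(\lambda+1)s\big)=\{w,w'\}.$$

By (8), its probability is at least a positive constant times $t_wt_{w'}s^{-2d}$. For fixed $x$, these events are disjoint for different pairs.

On this event, $W_{\kappa'}(x)=w$, while $S(c^*)$ contains $w'$ but not $w$. Any other woman of $S(c^*)$ in the ball lies outside $S(\kappa't)$, and so has $\beta>\kappa'$. Hence $\beta_{W_*(x)}>\kappa'$. Sum over the pairs, integrate over $x$, and apply (i) at level $\kappa'$. This gives $s^{-d}\sum t_wt_{w'}=o(1)$. ∎

**Lemma A.5.** *Along any sequence of good configurations with $\sqrt n\|F\|_\infty$ bounded,*

$$\int\Big\|\,\mathbb E\big[z_*(x)z_*(x)^\top\big]-\tfrac1d\,\mathbb E|z_*(x)|^2\,I\,\Big\|\,dx=o(s^2).$$

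*Proof.* Here $C$ may also depend on the bound for $\sqrt n\|F\|_\infty$. By Proposition A.3, there is a level $\kappa_0$ below every $\beta_w$. By Lemma A.2, the displacements $z_*(x)$ and $z_\kappa(x)$, for $\kappa\ge\kappa_0$, have fourth moments at most $Cs^4$.

Fix a small $\varepsilon>0$ and put $\kappa_j=(1+\varepsilon)^j\kappa_0$. Choose constants $J$ and $\lambda$ with

$$\gamma\,\kappa_{J-1}^{-2/d}\le\varepsilon s^2,\qquad e^{-v_d\kappa_0(\lambda s)^d}\le\varepsilon .$$

Let $B_x=B(x,\lambda s)$. For each $j<J$, Lemma A.4(ii), used with $2\lambda$, gives

$$\int\rho\big(B_x\cap\{\beta\le\kappa_j\}\big)\,\rho\big(B_x\cap\{\beta>\kappa_{j+1}\}\big)\,dx=o(s^{2d}).$$

Call a set *light* if its $\rho$-mass is at most $\tau_ns^d$, where $\tau_n\to0$ sufficiently slowly. Then, for all $x$ outside a set of measure $o(1)$, and for each $j<J$, one of the two sets in the display is light. The exceptional points contribute $o(s^2)$ to the integral in the lemma. Note that a light set meets $S(\kappa_Jt)$ with probability $o(1)$.

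Take a non-exceptional $x$. Let $j\le J$ be the largest index for which $B_x\cap\{\beta\le\kappa_j\}$ is light. The index $0$ qualifies, so $j$ exists.

*Case $j\ge J-1$.* Except with probability $\varepsilon+o(1)$, the woman $W_{\kappa_j}(x)$ lies in $B_x$ and has $\beta>\kappa_j$. She is then in $S(c^*)$, so $|z_*|\le|z_{\kappa_j}|$. By the choice of $J$ and the Cauchy–Schwarz inequality, $\mathbb E|z_*(x)|^2\le C\sqrt\varepsilon\,s^2$.

*Case $j\le J-2$.* Put $\kappa=\kappa_{j+2}$. The set $B_x\cap\{\beta\le\kappa_{j+1}\}$ is not light, so $B_x\cap\{\beta>\kappa\}$ is light. Let $w=W_\kappa(x)$. We exclude three events.

- The woman $w$ fails to lie in $B_x$ with $\kappa_j<\beta_w\le\kappa$. This has probability at most $\varepsilon+o(1)$.
- Her score satisfies $U_w>\kappa_jt_w$. This has probability at most $2\varepsilon$, because given $w$ the score is uniform on $[0,\kappa t_w]$.
- We have $\beta_{W_*(x)}>\kappa$ while $\beta_w\le\kappa$. The probability of this has integral $o(1)$ over $x$, by Lemma A.4(i) at the finitely many levels.

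Outside these events, $w\in S(c^*)$ and $W_*(x)\in S(\kappa t)$. Hence $W_*(x)=w$ and $z_*(x)=z_\kappa(x)$. By (3) and (9), the matrix $\mathbb E[z_\kappa z_\kappa^\top]$ is within $o(s^2)$ of a multiple of $I$.

Combining the cases and using the Cauchy–Schwarz inequality again, the integral is at most $(C\sqrt\varepsilon+o(1))s^2$. Now let $\varepsilon\to0$. ∎

**Proof of Theorem 3.1, Part (i).** Take any sequence of good configurations along which $\sqrt nF$ converges uniformly, say to $F_\infty$. Since $r^2=o(s^2)$,

$$u_0/s^2\to u_\infty:=\alpha\,(F_\infty-\min F_\infty)\quad\text{uniformly.}$$

Let $z_0$ be the displacement under the cutoffs $e^{-\delta}t_wb_0(y_w)$. By Proposition A.3, $|z_*|\le|z_0|$ except with negligible probability. Lemma A.2 gives, uniformly in $x$ and over all good configurations,

$$\mathbb E|z_0(x)|^2=(1+o(1))\,u_0(x),\qquad\mathbb E|z_0(x)|^p\le C_p\,u_0(x)^{p/2}. \tag{15}$$

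It also shows that, for uniform $x$,

$$\frac{|z_0(x)|^2}{s^2}\ \to\ \frac{u_\infty(x)\,\eta^{2/d}}{\Gamma(1+2/d)}\quad\text{in distribution.} \tag{16}$$

We claim that $z_*$ has the same limit. Let $u_*(x)=\mathbb E|z_*(x)|^2$, and fix a smooth function $\varphi$ independent of $n$. Apply (2) to $S(c^*)$ and take expectations. Since $D(c^*)=t$, the left side is $\int\varphi\,d\xi$. Replacing $\nabla^2\varphi(x+\tau z)$ by $\nabla^2\varphi(x)$ on the right side costs $O(s^3)$. By Lemma A.5,

$$\alpha\int\varphi\,d\xi=\int u_*\,\Delta\varphi+o(s^2).$$

On the other hand, $\theta$ is even, so $\|\theta*\varphi-\varphi\|_\infty=O(r^2)=o(s^2)$. Therefore

$$\int u_0\,\Delta\varphi=\alpha\int\theta*\varphi\,d\xi=\alpha\int\varphi\,d\xi+o(s^2).$$

It follows that $\int(u_0-u_*)\,\Delta\varphi=o(s^2)$.

Fix $\varepsilon>0$. Choose a smooth probability density $\chi$ supported in the nonempty open set $\{u_\infty<\varepsilon\}$, and solve $\Delta\varphi=1-\chi$. Since $u_*\ge0$,

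$$\int(u_0-u_*)=\int(u_0-u_*)\,\chi+o(s^2)\le(\varepsilon+o(1))\,s^2 .$$

Together with (15) and $|z_*|\le|z_0|$, this shows that $(|z_0|^2-|z_*|^2)/s^2\to0$ in $L^1$. So (16) holds for $z_*$, as claimed.

We have identified the limit of the conditional law of $\sqrt nX^2$ along every such sequence of configurations. By Lemma A.1 and the extended continuous mapping theorem, the unconditional law converges to that of

$$\frac{\sqrt2\,\alpha\,\big(\Phi(x)-\min\Phi\big)\,\eta^{2/d}}{\Gamma(1+2/d)}.$$

Since $\Phi$ is stationary, this is the law of $A_d\Lambda\eta^{2/d}$. All moments converge, because they stay bounded by (15) and Lemma A.1.

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard 1990, Lemma 2.6). Applying this to $\Phi$ and using stationarity gives $\Lambda>0$ almost surely.

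**Part (ii).** Except with negligible probability, $X<L$, and then (4) gives

$$R_M=nv_dX^d+O\big(\ell\sqrt{nX^d}+\ell^2\big).$$

Since $1-d/4>0$, the claim follows from (i).

**Part (iii).** By (4) and (14), it suffices to show that $\beta_W$ has order $s^{-d}=n^{d/4}$ in probability. Proposition A.3 and Lemma A.1 show that $1/(\beta_Ws^d)$ is tight.

For the other direction, fix a level $\kappa$. By Lemma A.4(i), outside an event of probability $o(1)$, the inequality $\beta_W>\kappa$ implies that $W_\kappa(x_1)$ also has $\beta>\kappa$. She is then on the true menu, so $X\le|z_\kappa(x_1)|$. For every $\varepsilon>0$, (8) therefore gives

$$\mathbb P(\beta_W>\kappa)\le\mathbb P(X\le\varepsilon s)+e^{-v_d\kappa(\varepsilon s)^d}+o(1).$$

The limit in (i) is almost surely positive, so the first term is small when $\varepsilon$ is small. The second term is then small when $\kappa s^d$ is large. Thus $\beta_Ws^d$ is tight. ∎
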